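\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Frames for Empirical $\ell_2$ Risk Minimization in Noisy
Standard and Generalized Phase Retrieval:\\ A Threshold at Rank $\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Noisy generalized phase retrieval (NGPR) asks for a real or complex
$d$-dimensional signal $x_0$, given $x_0^*A_jx_0+\eta_j$ for $j=1,\dots,n$.
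Noisy standard phase retrieval (NPR) is the case $A_j=\alpha_j\alpha_j^*$.
Chen and Ng proved that, for full-rank sub-Gaussian $A_j$ and any fixed noise
$\eta$, empirical $\ell_2$ risk minimization (ERM) has error
$O(\|\eta\|\sqrt d/n)$ with probability $1-e^{-\Omega(d)}$. For Gaussian
$\alpha_j$ the error can be of order $\|\eta\|/\sqrt n$. We determine, up to
logarithmic factors, the best bound of this form over \emph{all} random frames
of a given rank. In NGPR with matrices of rank at most $s$ it is
$\|\eta\|\min\{\frac1{\sqrt n},\frac{\sqrt d}{n}(1+\frac{d^{1/4}}{\sqrt s})\}$.
The threshold for the full-rank guarantee is therefore rank $\sqrt d$, and
rank $\sqrt d\log n$ attains that guarantee with no logarithmic loss. In NPR
the best bound is $\|\eta\|\min\{n^{-1/2},d^{3/8}n^{-3/4}\}$. Thus no frame
improves on $\|\eta\|/\sqrt n$ by more than logarithmic factors below
$d^{3/2}$ measurements, while above this number a suitable frame makes ERM
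consistent even under biased noise. The lower bounds allow any joint
distribution of the matrices. The matching frames compose random partial
traces with a small inner frame.
\end{abstract}

\section{Introduction}

Let $\K=\R$ or $\mathbb C$, and let $\Hh_d$ be the real space of Hermitian
matrices in $\K^{d\times d}$. A frame is a tuple
$\A=(A_1,\dots,A_n)\in\Hh_d^n$, which we identify with the map
$\A(X)=(\Tr(A_jX))_{j\le n}$. Its rank is the largest rank of an $A_j$. We call
it PSD if every $A_j$ is positive semi-definite, and injective if $\A(xx^*)$
determines $xx^*$. The NGPR model and its ERM estimator are
\begin{equation}\label{erm}
y=\A(x_0x_0^*)+\eta,\qquad
\widehat x\in\mathop{\arg\min}_{x\in\K^d}\|y-\A(xx^*)\|^2 .
\end{equation}
NPR is the case of a PSD frame of rank 1.

Chen and Ng \cite{CN} compared the two models under an arbitrary noise vector
that is independent of the frame. Their bound on
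$\|\widehat x\widehat x^*-x_0x_0^*\|_F$ for a full-rank sub-Gaussian frame is
$O(\|\eta\|\sqrt d/n)$, which gains a factor $\sqrt{d/n}$ over the bound
$O(\|\eta\|/\sqrt n)$ for a sub-Gaussian rank-1 frame. They concluded that the
first frame is more robust and the second is cheaper \cite[Section 3.8]{CN}.
These frames differ in rank, in positivity and in distribution. It is thus
unclear how much rank the better bound needs, and how far the NPR bound can be
improved by choosing other measurement vectors.

We answer both questions. Consider the reconstruction and prediction errors
\[
E_F(\A,\eta)=\sup\|\widehat x\widehat x^*-x_0x_0^*\|_F,\qquad
E_P(\A,\eta)=\sup\frac{\|\A(\widehat x\widehat x^*-x_0x_0^*)\|}{\sqrt n},
\]
where the suprema run over all $x_0$ and all minimizers in \eqref{erm}. A
\emph{random frame} is an arbitrary probability distribution on injective
frames. Properties attributed to it are meant to hold almost surely. Fix a
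confidence parameter $t$.

\begin{definition}
A random frame has noise factor $\varepsilon$ for $E\in\{E_F,E_P\}$ if
\[
\Pp\Big(E(\A,\eta)\le\varepsilon\frac{\|\eta\|}{\sqrt n}\Big)\ge1-e^{-t}
\qquad\text{for every fixed }\eta\in\R^n .
\]
\end{definition}

Theorem 6 of \cite{CN} gives noise factor $O(\sqrt{d/n})$ with $t=\Theta(d)$.
The error $E_P$ does not change when the frame is rescaled, but $E_F$ does.
When discussing $E_F$ we therefore require the frame to be \emph{normalized}:
\begin{equation}\label{norm}
\sum_{j=1}^n\|A_jx\|^2\le nd\|x\|^2\quad(x\in\K^d),\qquad
\|\A(X)\|^2\le nd\|X\|_F^2\quad(X\in\Hh_d).
\end{equation}
Every frame has a normalized multiple. At rank 1 the first inequality implies
the second, since $|\Tr(A_jX)|\le\|A_jX\|_F$. The Gaussian rank-1 and full-rank
frames satisfy \eqref{norm} up to absolute constants, with high probability,
when $\log n\le d\le n$.

\subsection{Related Works and Our Contributions}

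\subsubsection{Standard Phase Retrieval}
The bound $O(\|\eta\|/\sqrt n)$ is due to Soltanolkotabi \cite{Sol} and to Huang
and Xu \cite{HX}. The latter also showed that it is attained by Gaussian frames
under biased noise. Smaller bounds are known when the noise is centered and not
spiky \cite{LM,CN}. For i.i.d.\ heavy-tailed noise, Huang, Li and Needell
\cite{HLN} obtained optimal rates with the Huber loss. All these results
concern sub-Gaussian ensembles. Lower bounds valid for every PSD frame are
known for condition numbers, see Sun and Xu \cite{SX} and the references there.
They describe noise that may depend on the frame, against which there is no
gain from averaging.

We show that the best noise factor in NPR is
$\tilde\Theta(\min\{1,(d\sqrt t/n)^{1/4}\})$ (Theorem \ref{tnpr}). To our
knowledge, neither an NPR frame with noise factor $o(1)$ nor a lower bound
beyond the dimension count $\sqrt{d/n}$ was known.

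\subsubsection{Generalized Phase Retrieval}
Rank is no obstacle to injectivity, since $O(d)$ generic matrices of any
prescribed positive ranks suffice \cite{WX}. It is an obstacle to the
restricted isometry property (RIP), for which rank-1 measurements need
$n=\Omega(d^2)$ \cite{CSV,CZ}. We find a threshold between these two
behaviours. The best noise factor at rank $s$ is
$\tilde\Theta(\min\{1,[\frac dn(1+\frac{\sqrt t}s)]^{1/2}\})$ (Theorem
\ref{tngpr}). The question is analogous to that of the column sparsity needed
for dimension reduction \cite{NN}, with rank in place of sparsity.

\subsubsection{Positivity v.s. Rank}
For $t=\Theta(d)$ the two restrictions separate cleanly. At every rank, and up
to logarithmic factors, the best noise factor for $E_P$ among PSD frames is the
square root of the best one among all frames (Theorem \ref{tpsd}).

\subsubsection{Techniques}
At confidence $1-e^{-t}$, some realization of the frame must withstand all
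noise vectors with about $t/\log n$ nonzero entries. We show that low rank
prevents this, using a change of basis in the spirit of Lewis \cite{Lew}. A
separate spectral argument passes from $E_P$ to $E_F$.

Our construction borrows an idea from quantum information. Winter \cite{Win}
showed that pure states in dimension $d$ can be compressed to mixed states in
dimension $O(\sqrt d)$, and Harrow, Montanaro and Short \cite{HMS} extended this
to low-rank states. Lemma \ref{lcomp} is a block version of their random
partial trace. Lemma \ref{lsparse} adapts the decoupling method of Adamczak,
Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}. We prove both in the form
needed here.

\subsection{Summary}
Table \ref{tab} lists the bounds for $t=\Theta(d)$. An entry $\tilde\Theta$
stands for a construction together with a lower bound for every normalized
random frame in the class. The lower bounds concern ERM, not arbitrary
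estimators.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
\hline
&Model&Frame&Bound on $E_F$\\\hline
\cite{Sol,HX,CN}&NPR&(sub-)Gaussian&$O(\|\eta\|/\sqrt n)$\\\hline
this paper&NPR&best possible&
$\tilde\Theta(\|\eta\|\min\{\frac1{\sqrt n},\frac{d^{3/8}}{n^{3/4}}\})$\\\hline
\cite{CN}&NGPR&sub-Gaussian, rank $d$&$O(\|\eta\|\sqrt d/n)$\\\hline
this paper&NGPR&rank $\le\sqrt d\log n$&$O(\|\eta\|\sqrt d/n)$\\\hline
this paper&NGPR&best of rank $s\le\sqrt d$&
$\tilde\Theta(\|\eta\|\min\{\frac1{\sqrt n},\frac{d^{3/4}}{n\sqrt s}\})$\\\hline
\end{tabular}
\caption{Error bounds for ERM under arbitrary noise}\label{tab}
\end{table}

\subsubsection{Outline}
Section \ref{sprelim} fixes notation and linearizes ERM. Section \ref{smain}
contains the main results and their proofs, and Section \ref{sconc} lists open
questions. Three probabilistic lemmas are proved in Appendix \ref{sapp}.

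\section{Notations and Preliminaries}\label{sprelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$,
$\|\cdot\|_{nu}$ for the Frobenius and nuclear norms. For a real vector $f$,
$\|f\|_{(k)}$ is the Euclidean norm of its $k$ largest entries in modulus. The
all-ones vector is $\mathbf1$. We regard $\K^d$ as a real Euclidean space with
$\ip uv=\mathrm{Re}\,u^*v$, and put $\ip XY=\Tr(XY)$ on $\Hh_d$. Standard
Gaussian entries over $\K$ have $\E|g|^2=1$.

The letters $c,C$ denote positive absolute constants that may change from line
to line. The relations $\lesssim,\gtrsim,\asymp$ hide such constants, and
$\tilde\Theta$ also hides powers of $\log n$. Throughout,
\begin{equation}\label{standing}
n\ge C_0d,\qquad L:=\log n,\qquad L^2\le t\le d,\qquad s\in\{1,\dots,d\},
\end{equation}
where $C_0$ is a large absolute constant. In particular $L\ge3$ and $t\ge9$.

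We use the following facts from \cite{Ver}, along with the inequalities of
Bernstein, Hoeffding and Chernoff. The unit sphere of $\R^D$ has a $\delta$-net
of at most $(1+2/\delta)^D$ points. The maximum of a seminorm on the sphere is
at most twice its maximum on a $\frac12$-net. A standard Gaussian $a\times b$
matrix has norm at most $C(\sqrt a+\sqrt b+u)$ with probability at least
$1-2e^{-u^2}$.

\subsection{Linearization of ERM}
Let
\[
\Cc=\{xx^*-zz^*:x,z\in\K^d\}=\{xu^*+ux^*:x,u\in\K^d\}.
\]
This is the closed cone of matrices with at most one positive and at most one
negative eigenvalue. By compactness, an injective frame satisfies
$\|\A(X)\|\ge c_\A\|X\|_F$ on $\Cc$ for some $c_\A>0$. In particular,
minimizers in \eqref{erm} exist. Put
\[
J_xu=\tfrac12\A(xu^*+ux^*)=(\mathrm{Re}\,u^*A_jx)_{j\le n}.
\]
This expression is real-bilinear in $(x,u)$, and $J_x^*f=\A^*(f)x$ with
$\A^*(f)=\sum_jf_jA_j$. Let $P_x$ be the orthogonal projection of $\R^n$ onto
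the range of $J_x$. For an injective frame define
\begin{equation}\label{rho}
\rho(\A,\eta)=\sup_{x\ne0}\|P_x\eta\|
=\sup_{X\in\Cc\setminus\{0\}}\frac{\ip\eta{\A(X)}}{\|\A(X)\|}.
\end{equation}
It is a seminorm in $\eta$, bounded by $\|\eta\|$.

\begin{pro}\label{plin}
Let $\A$ be injective. Then
$\rho(\A,\eta)\le\sqrt n\,E_P(\A,\eta)\le2\rho(\A,\eta)$. Moreover, for every
$x\neq0$ there is $w$ with $J_xw=P_x\eta$ and
$\|x\|\|w\|\le\sqrt2\,E_F(\A,\eta)$.
\end{pro}

\begin{proof}
Comparing the losses at $\widehat x$ and $x_0$ gives
$\|\A(\Delta)\|^2\le2\ip\eta{\A(\Delta)}$ for
$\Delta=\widehat x\widehat x^*-x_0x_0^*$. Hence $\|\A(\Delta)\|\le2\rho(\A,\eta)$.

For the other claims we may assume $\|x\|=1$. Take $x_0=Rx$ with $R\to\infty$,
and choose the phase of the minimizer $\widehat x_R$ so that
$x^*\widehat x_R\ge0$. The errors $\Delta_R$ have norm at most $2\|\eta\|/c_\A$.
Thus $\widehat x_R/R\to x$, and $\Delta_R\to\Delta$ along a subsequence.

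Let $\Pi=I-xx^*$. Since $\Pi\Delta_Rx=(\widehat x_R^*x)\Pi\widehat x_R$ is
bounded, $\Pi\widehat x_R\to0$, and so $\Pi\Delta\Pi=0$. It follows that
$\Delta=\frac12(xw^*+wx^*)$ with $w=2\Delta x-(x^*\Delta x)x$, and that
$\|w\|^2\le2\|\Delta\|_F^2\le2E_F^2$. Stationarity of $\widehat x_R$ reads
$\A^*(\eta-\A(\Delta_R))\widehat x_R=0$. Dividing by $R$ and passing to the
limit gives $J_x^*(\eta-J_xw)=0$. Therefore $P_x\eta=J_xw=\A(\Delta)$, which
has norm at most $\sqrt nE_P$.
\end{proof}

We also record the known baseline.

\begin{pro}\label{pbase}
There is a deterministic normalized PSD frame of rank 1 with noise factor $C$
for both $E_F$ and $E_P$.
\end{pro}

\begin{proof}
Let $A_j=\alpha_j\alpha_j^*$ with independent standard Gaussian $\alpha_j$. For
$n\ge C_0d$, with probability at least $1-Ce^{-cn}$, we have
$\|\A(X)\|_1\ge cn\|X\|_F$ for all $X\in\Hh_d$ of rank at most 2
(\cite{CSV}, see also \cite[Theorem 1]{CN}). With probability at least $0.9$ we
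also have $\max_j\|\alpha_j\|^2\lesssim d$ and $\|\sum_jA_j\|\lesssim n$. Fix
such a realization, multiply it by a small constant, and apply Proposition
\ref{plin} with $\rho(\A,\eta)\le\|\eta\|$.
\end{proof}

\section{Main Results}\label{smain}

We first bound $\rho$ from below for all frames, relate it to $E_F$, and
construct frames for which it is small. The results for NPR and NGPR then
follow.

\subsection{A Lower Bound for Every Frame}

\begin{theorem}\label{tlow}
Suppose a random frame of rank at most $s$ satisfies
$\Pp(\rho(\A,\eta)\le\varepsilon\|\eta\|)\ge1-e^{-t}$ for every $\eta\in\R^n$.
Then
\begin{equation}\label{low1}
\varepsilon^2\gtrsim\min\Big\{1,\frac dn\Big(1+\frac{\sqrt{t/L}}s\Big)\Big\}.
\end{equation}
If the frame is also PSD, then
\begin{equation}\label{low2}
\varepsilon^4\gtrsim\min\Big\{1,\frac{t}{nL}+\frac{d\sqrt{t/L}}{ns}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
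Put $\delta=2\varepsilon$ and $k=\lfloor t/(3L)\rfloor\ge t/(6L)$. We may assume
$\delta\le\frac12$.

\emph{Step 1: one realization.} Take a $\frac12$-net of the unit sphere of each
$k$-dimensional coordinate subspace of $\R^n$, and add the vector $\mathbf1$.
This gives at most $(5n)^k+1\le e^{2t/3}+1<e^t$ vectors. By a union bound, some
realization $\A$ satisfies $\rho(\A,\eta)\le\varepsilon\|\eta\|$ for all of
them. For this realization $\rho(\A,\eta)\le\delta\|\eta\|$ for every
$k$-sparse $\eta$. By \eqref{rho},
\begin{equation}\label{flat}
\|f\|_{(k)}\le\delta\|f\|,\qquad\ip{\mathbf1}f\le\delta\sqrt n\|f\|
\qquad\text{for all }f\in\A(\Cc).
\end{equation}
By injectivity, $P_x$ has rank at least $d$ for $x\ne0$. Hence
\begin{equation}\label{dim}
d\le\sum_{j}\|P_xe_j\|^2\le n\delta^2 .
\end{equation}

\emph{Step 2: a change of basis.} Replacing every $A_j$ by $T^*A_jT$, with $T$
invertible, preserves ranks, positivity, injectivity and the set $\A(\Cc)$. We
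claim that $T$ can be chosen so that
\begin{equation}\label{pos}
\sum_j|A_j|=I,\qquad\text{where }|A|=(A^2)^{1/2}.
\end{equation}
Let $F(T)=\sum_j\|T^*A_jT\|_{nu}$. For unit $v$ we have
$F(T)\ge\|\A(Tvv^*T^*)\|_1\ge c_\A\|Tv\|^2$. So $F$ attains its minimum on
$\{|\det T|=1\}$, and after a change of basis the minimum is at $I$. The matrix
$Q=\sum_j|A_j|$ is positive definite by injectivity. Splitting each $A_j$ into
its positive and negative parts shows that $F(T)\le\Tr(T^2Q)$ for Hermitian
$T$. With $T^2=(\det Q)^{1/d}Q^{-1}$ we obtain
\[
\Tr Q=F(I)\le F(T)\le d(\det Q)^{1/d}.
\]
Equality thus holds in the inequality of arithmetic and geometric means, and
$Q$ is a multiple of $I$. Rescaling proves the claim.

\emph{Step 3: every matrix is small.} Let $\|u\|=1$ and $f=\A(uu^*)$. Then
$\|f\|_1\le1$ by \eqref{pos}. The entries outside the $k$ largest are at most
$\|f\|_{(k)}/\sqrt k$ in modulus, so \eqref{flat} gives
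$\|f\|^2\le\delta^2\|f\|^2+\delta\|f\|/\sqrt k$. Therefore
\begin{equation}\label{small}
\|f\|\le\frac{4\delta}{3\sqrt k},\qquad
\|f\|_\infty\le\delta\|f\|\le\frac{4\delta^2}{3\sqrt k}.
\end{equation}
Since $u$ is arbitrary, $\|A_j\|\le4\delta^2/(3\sqrt k)$ for every $j$. Taking
the trace in \eqref{pos},
\[
d=\sum_j\|A_j\|_{nu}\le\frac{4ns\delta^2}{3\sqrt k}.
\]
Together with \eqref{dim}, this proves \eqref{low1}.

\emph{Step 4: PSD frames.} Now $\sum_jA_j=I$, so $\ip{\mathbf1}f=1$ in Step 3.
By \eqref{flat} and \eqref{small}, $\delta^4\ge9k/(16n)$. Next let $u$ be
standard Gaussian. For PSD $A$ we have $\E(u^*Au)^2\le3(\Tr A)^2$. Averaging
$\ip{\mathbf1}{\A(uu^*)}\le\rho(\A,\mathbf1)\|\A(uu^*)\|$ gives
\begin{equation}\label{bias}
\Big(\sum_j\Tr A_j\Big)^2\le3\rho(\A,\mathbf1)^2\sum_j(\Tr A_j)^2 .
\end{equation}
Here $\sum_j\Tr A_j=d$, $\Tr A_j\le4s\delta^2/(3\sqrt k)$ and
$\rho(\A,\mathbf1)^2\le\delta^2n$. Hence $\delta^4\ge d\sqrt k/(4ns)$, and
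\eqref{low2} follows.
\end{proof}

\subsection{From Prediction Error to Reconstruction Error}

If $\|\A(X)\|\lesssim\sqrt n\|X\|_F$ on $\Cc$, a lower bound for $E_P$
immediately gives one for $E_F$. Low-rank frames can violate this inequality
badly (Remark \ref{rrip}), so a large prediction error might come from a small
reconstruction error. We handle this by adding a generic component to the
signal, which amplifies the reconstruction error.

\begin{theorem}\label{ttrans}
Let $\A$ be injective and normalized, and let $\ell=\lceil\log_2d\rceil$. Then
$\rho(\A,\eta)\le33\,\ell\sqrt n\,E_F(\A,\eta)$ for every $\eta$.
\end{theorem}

\begin{proof}
Write $\rho=\rho(\A,\eta)$ and $E=E_F(\A,\eta)$. Fix a unit vector $z$, and put
$M=J_z^*J_z$ and $v=J_z^*\eta$. Then $\|P_z\eta\|^2=\ip v{M^\dagger v}$, and
$\|M\|\le nd$ by \eqref{norm}. We split this quadratic form according to the
spectrum of $M$. By Proposition \ref{plin}, $v=Mw$ with $\|w\|\le\sqrt2E$. So
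the eigenvalues in $[0,n]$ contribute at most $2nE^2$.

Let $\mu=2^in$ with $1\le i\le\ell$, and let $u$ be the spectral component of
$v$ for the interval $(\mu/2,\mu]$. This interval contributes at most
$2\|u\|^2/\mu$. Assume $u\neq0$. We have
\[
\ip\eta{J_zu}=\|u\|^2,\qquad\|J_zu\|^2\le\mu\|u\|^2,\qquad\|Mu\|\le\mu\|u\|.
\]
Let $g$ be uniform on the unit sphere of $\{g:z^*g=0\}$, so that
$\E gg^*\preceq\frac2dI$. The two inequalities in \eqref{norm} give,
respectively,
\[
\E\|J_gu\|^2\le2n\|u\|^2,\qquad
\E\|J_g^*J_zu\|^2\le\frac2d\|\A^*(J_zu)\|_F^2\le2n\mu\|u\|^2 .
\]
We can therefore fix $g$ with $\|J_gu\|\le2\sqrt n\|u\|$ and
$\|J_g^*J_zu\|\le2\sqrt{n\mu}\|u\|$. Replacing $g$ by $-g$ if necessary, we also
have $\ip\eta{J_gu}\ge0$.

Consider $x=g+\tau z$ with $\tau=8\sqrt{n\ell/\mu}$. As $\|x\|\ge1$, Proposition
\ref{plin} gives $P_x\eta=J_xw'$ with $\|w'\|\le\sqrt2E$. Hence
\begin{align*}
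\tau\|u\|^2\le\ip\eta{J_xu}
&=\ip{P_x\eta}{J_gu}+\tau\ip{w'}{J_g^*J_zu+\tau Mu}\\
&\le2\rho\sqrt n\|u\|+\sqrt2E\tau\big(2\sqrt{n\mu}+\tau\mu\big)\|u\|.
\end{align*}
Dividing by $\tau\sqrt\mu\|u\|$ yields
$\|u\|/\sqrt\mu\le\rho/(4\sqrt\ell)+10\sqrt{2n\ell}\,E$. So the interval
contributes at most $\rho^2/(4\ell)+800n\ell E^2$. Summing over $i$ and taking
the supremum over $z$, we get $\rho^2\le\rho^2/4+802\,n\ell^2E^2$. Since
$\rho$ is finite, the result follows.
\end{proof}

\subsection{A Two-Stage Frame}\label{scon}

Put $m=\lceil\sqrt t\,\rceil$, so that $L\le m\le2\sqrt d$. The first stage maps
$X\in\Hh_d$ to $B$ matrices of size $m\times m$. For an integer
$1\le q\le m/2$, Lemma \ref{lcomp} provides $B\asymp d/(qm)$ and fixed matrices
$H_{b,i}\in\K^{m\times d}$. We set
\begin{equation}\label{psi}
\Psi_b(X)=\frac1{m\sqrt q}\sum_{i=1}^qH_{b,i}XH_{b,i}^*,\qquad b=1,\dots,B.
\end{equation}
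These maps separate signals stably, and their adjoints multiply ranks by at
most $q$. Their joint range has dimension at most $Bm^2\asymp dm/q$. For
$q\asymp m$, all lifted signals are thus placed in a \emph{linear} model of
dimension $O(d)$.

The second stage measures each $\Psi_b(X)$ with copies of a random matrix
$W\in\Hh_m$. Let $\beta,\beta_i,\gamma_i\in\K^m$ be standard Gaussian and let
$\zeta$ be a uniform random sign, all independent. We use three types:
\begin{align*}
&\text{(P)}\quad W=\beta\beta^*,\ r=1;\qquad\qquad
\text{(S)}\quad W=\zeta\beta\beta^*,\ r=1;\\
&\text{(T)}\quad W=\frac1{\sqrt r}\sum_{i=1}^r(\beta_i\beta_i^*-\gamma_i\gamma_i^*),
\quad 1\le r\le L.
\end{align*}
Let $\chi=1$ for type (P) and $\chi=0$ otherwise, and let $\sigma^2=L/r$. Given
$p\in(0,1]$, let $Z$ be a copy of $W$ with probability $p$, and $0$ otherwise.
Put $N=\lfloor n/B\rfloor$. Draw $N$ independent copies $Z_1,\dots,Z_N$ of $Z$,
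and condition them on the event $\mathcal G$ of Lemma \ref{linner}. The frame
consists of the matrices
\begin{equation}\label{frame}
A_{b,l}=\frac{c_1}{m\sqrt{pq}}\sum_{i=1}^qH_{b,i}^*Z_lH_{b,i},
\qquad b\le B,\ l\le N,
\end{equation}
and $n-BN$ zero matrices. Here $c_1$ is a small absolute constant.

\begin{theorem}\label{tcon}
Let $\omega=\frac{Lmd}{qrn}$. There is an absolute constant $C_1\geq1$ such
that, if $p\ge C_1\omega$, the frame \eqref{frame} has the following
properties.

\noindent{\rm(a)} Its rank is at most $q$ for types {\rm(P)} and {\rm(S)}, and
at most $2qr$ for type {\rm(T)}. It is PSD for type {\rm(P)}.

\noindent{\rm(b)} It is normalized if $q=1$ or the type is {\rm(T)}.

\noindent{\rm(c)} It has noise factor $C(\sqrt{\omega/p}+\chi\sqrt p)$ for both
$E_F$ and $E_P$.
\end{theorem}

\begin{proof}
We have $\sigma^2m^2B/n\asymp\omega$. For large $C_1$ it follows that
$BN\ge n/2$, that $\sigma^2m^2/N\asymp\omega$, and that the hypothesis on $pN$
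in Lemma \ref{linner} holds. Part (a) is clear from \eqref{frame}.

Write $\|Y\|_W^2=\E\ip WY^2$ and $S(X)^2=N\sum_b\|\Psi_b(X)\|_W^2$. Since
$\ip{A_{b,l}}X=c_1p^{-1/2}\ip{Z_l}{\Psi_b(X)}$, Lemma \ref{linner}(a) gives
\begin{equation}\label{equiv}
\|\A(X)\|\asymp c_1S(X)\qquad(X\in\Hh_d).
\end{equation}
By \eqref{wnorm} and Lemma \ref{lcomp},
$S(X)^2\gtrsim NB\|X\|_F^2\gtrsim n\|X\|_F^2$ on $\Cc$. So the frame is
injective, and $E_F\lesssim E_P$ once $c_1$ is fixed.

(b) In the stated cases, \eqref{wnorm} gives
$\|Y\|_W^2\lesssim\frac mq\|Y\|_F^2$. By Lemma \ref{lcomp},
\[
S(X)^2\lesssim N\frac mq\cdot\frac{d^2}{m^2}\|X\|_F^2\lesssim nd\|X\|_F^2
\qquad(X\in\Hh_d).
\]
Let $H_b$ be the vertical stack of $H_{b,1},\dots,H_{b,q}$, and let $H$ be the
stack of all $H_b$. The sum in \eqref{frame} equals $H_b^*(I_q\otimes Z_l)H_b$.
Its square is at most $\|H\|^2H_b^*(I_q\otimes Z_l^2)H_b$ in the PSD order.
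Using $\|H\|^2\lesssim d$ and Lemma \ref{linner}(b),
\[
\Big\|\sum_{b,l}A_{b,l}^2\Big\|
\le\frac{c_1^2\|H\|^4}{m^2pq}\Big\|\sum_lZ_l^2\Big\|
\lesssim\frac{c_1^2d^2N}{qm}\lesssim c_1^2nd .
\]
Both parts of \eqref{norm} thus hold for small $c_1$.

(c) Fix $\eta$, and let $\eta_b\in\R^N$ be its $b$-th block. Apply Lemma
\ref{linner}(c) to each $\eta_b$. Since $B\le n\le e^m$, the total failure
probability is at most $Be^{-2m^2}\le e^{-t}$. Outside this event, for all
$X\in\Hh_d$,
\begin{align*}
\ip\eta{\A(X)}
&\lesssim\frac{c_1}{\sqrt p}\big(\sigma m+\chi p\sqrt N\big)
\sum_b\|\eta_b\|\|\Psi_b(X)\|_W\\
&\lesssim\Big(\frac{\sigma m}{\sqrt{pN}}+\chi\sqrt p\Big)\|\eta\|\|\A(X)\|,
\end{align*}
by the Cauchy--Schwarz inequality and \eqref{equiv}. Hence
$\rho(\A,\eta)\lesssim(\sqrt{\omega/p}+\chi\sqrt p)\|\eta\|$, and Proposition
\ref{plin} completes the proof.
\end{proof}

\subsection{NPR with Arbitrary Noise}

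\begin{theorem}\label{tnpr}
Assume \eqref{standing}, and consider random frames of the form
$A_j=\alpha_j\alpha_j^*$.

\noindent{\rm(a)} If such a frame has noise factor $\varepsilon$ for $E_P$, then
\[
\varepsilon\gtrsim\min\Big\{1,\Big(\frac{d\sqrt t}{n\sqrt{\log n}}\Big)^{1/4}\Big\}.
\]
If it is normalized and has noise factor $\varepsilon$ for $E_F$, the same
bound holds for $\varepsilon\log d$.

\noindent{\rm(b)} Some normalized frame of this form has, for both errors,
noise factor
\[
\varepsilon\lesssim\min\Big\{1,\Big(\frac{d\sqrt t\log n}{n}\Big)^{1/4}\Big\}.
\]
\end{theorem}

\begin{proof}
(a) For $E_P$, Proposition \ref{plin} gives the hypothesis of Theorem
\ref{tlow}. For $E_F$, Theorem \ref{ttrans} gives it with $33\ell\varepsilon$ in
place of $\varepsilon$. Apply \eqref{low2} with $s=1$.

(b) Take type (P) and $q=1$, so that $\omega\le2Ld\sqrt t/n$. If
$C_1\sqrt\omega\le1$, Theorem \ref{tcon} with $p=\sqrt\omega$ gives noise factor
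$C\omega^{1/4}$. Otherwise use Proposition \ref{pbase}.
\end{proof}

\begin{rem}
Let $t=\Theta(d)$ and $n/(d^{3/2}\log n)\to\infty$. With the frame in {\rm(b)},
ERM is consistent under any fixed noise with $\|\eta\|=O(\sqrt n)$, including
$\eta=\mathbf1$. This frame puts its energy on a random fraction $p$ of the
measurements. Uneven lengths are unavoidable. Indeed, \eqref{bias} holds for
every injective PSD frame, and it gives $\rho(\A,\mathbf1)\ge\sqrt{n/3}$
whenever all $\|\alpha_j\|$ are equal. The exponent $1/4$ comes from balancing
bias, which favours small $p$, against sparse noise, which favours large $p$.
\end{rem}

\subsection{NGPR with Arbitrary Noise}

\begin{theorem}\label{tngpr}
Assume \eqref{standing}, and consider random frames of rank at most $s$.

\noindent{\rm(a)} If such a frame has noise factor $\varepsilon$ for $E_P$, then
\[
\varepsilon^2\gtrsim\min\Big\{1,\frac dn\Big(1+\frac{\sqrt t}{s\sqrt{\log n}}\Big)\Big\}.
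\]
If it is normalized and has noise factor $\varepsilon$ for $E_F$, the same
bound holds for $(\varepsilon\log d)^2$.

\noindent{\rm(b)} Some normalized frame of rank at most $s$ has, for both
errors, a noise factor with
\[
\varepsilon^2\lesssim\min\Big\{1,\frac dn\Big(1+\frac{\sqrt t\log n}{s}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
(a) Argue as in Theorem \ref{tnpr}(a), using \eqref{low1}.

(b) Take $p=1$. If $s=1$, use type (S) with $q=1$, which gives
$\omega\le2Ld\sqrt t/n$. If $s\ge2$, use type (T) with
\[
q=\min\{\lfloor s/2\rfloor,\lfloor m/2\rfloor\},\qquad
r=\min\{\lfloor s/(2q)\rfloor,\lfloor L\rfloor\},
\]
so that $2qr\le s$. If $r=\lfloor s/(2q)\rfloor$, then $qr\ge s/4$ and
$\omega\le8Ld\sqrt t/(ns)$. Otherwise $s/(2q)>3$, which forces
$q=\lfloor m/2\rfloor\ge m/3$. Then $r\ge L/2$ and $\omega\le6d/n$. In all cases
$\omega\lesssim\frac dn(1+L\sqrt t/s)$. Apply Theorem \ref{tcon} if
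$C_1\omega\le1$, and Proposition \ref{pbase} if not.
\end{proof}

\begin{rem}
For $t=\Theta(d)$, part {\rm(b)} gives the bound $E_F\lesssim\|\eta\|\sqrt d/n$
of \cite{CN} with rank at most $\sqrt d\log n$. Conversely, suppose that
$n\ge Cd\log^2d$ and that a normalized random frame satisfies this bound. By
{\rm(a)}, its rank is at least $c\sqrt d/(\sqrt{\log n}\log^2d)$, where $c$ and
$C$ depend on the constant in the bound. For general $t$ the threshold is
$\tilde\Theta(\sqrt t)$.
\end{rem}

\begin{rem}\label{rrip}
The full-rank frames in \cite{CN} satisfy the relaxed RIP
$\|\A(X)\|\asymp\sqrt n\|X\|_F$ on $\Cc$. This property forces $s\gtrsim d^2/n$.
Indeed, $\Cc$ contains an orthonormal basis of $\Hh_d$, so
$\sum_j\|A_j\|_F^2\gtrsim nd^2$, while testing on $uu^*$ gives
$\|A_j\|^2\lesssim n$. For $n\ll d^{3/2}/\log n$, our frames of rank
$\sqrt d\log n$ therefore have the full-rank error bound although no frame of
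their rank has the RIP.
\end{rem}

\subsection{Positivity v.s. Rank}

The last result isolates the cost of positivity. We state it for $E_P$, which
needs no normalization.

\begin{theorem}\label{tpsd}
Assume \eqref{standing} with $t=\Theta(d)$, and put
$\theta=\min\{1,\frac dn(1+\frac{\sqrt d}s)\}$. The infimum of the noise factors
for $E_P$ is $\tilde\Theta(\theta^{1/2})$ over all random frames of rank at most
$s$. It is $\tilde\Theta(\theta^{1/4})$ over the PSD ones.
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{tngpr}. For PSD frames, Proposition \ref{plin}
and \eqref{low2} give $\varepsilon^4\gtrsim\theta/L$. Conversely, take type (P)
with $q=\min\{s,\lfloor m/2\rfloor\}$, so that
$\omega\lesssim L\frac dn(1+\sqrt d/s)$. Use Theorem \ref{tcon} with
$p=\sqrt\omega$ if $C_1\sqrt\omega\le1$, and Proposition \ref{pbase} otherwise.
This gives $\varepsilon^4\lesssim L\theta$.
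\end{proof}

\section{Concluding Remarks}\label{sconc}

The advantage of the full-rank frame found in \cite{CN} has two sources. Rank
protects ERM against sparse noise, and this benefit is complete at rank about
$\sqrt d$. Indefinite matrices protect it against bias, and giving them up
replaces the optimal prediction noise factor by its square root.

Several questions remain. Our upper and lower bounds differ by logarithmic
factors. The matrices \eqref{frame} are dependent, and we do not know whether
i.i.d.\ matrices of rank near $\sqrt d$ can do as well. We also do not know
whether the lower bounds for $E_F$ hold under the weaker normalization
$\sum_j\|A_j\|_F^2\le nd^2$. Finally, the corresponding threshold for
recovering PSD matrices of higher rank is open.

\appendix
\section{Technical Lemmas}\label{sapp}

The first lemma supplies the maps \eqref{psi}. Testing against the support of a
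partial trace, as we do in its proof, follows \cite{HMS}.

\begin{lem}\label{lcomp}
Let $1\le q\le m/2$ and $m\le2\sqrt d$. Let $B=\lceil C_2d/(qm)\rceil$ with
$C_2$ a large absolute constant. There are $H_{b,i}\in\K^{m\times d}$, for
$b\le B$ and $i\le q$, whose stack $H$ satisfies $\|H\|^2\lesssim d$, and such
that
\begin{align*}
\sum_b\|\Psi_b(X)\|_F^2&\ge\frac B{256}\|X\|_F^2&&(X\in\Cc),\\
\sum_b\|\Psi_b(X)\|_F^2&\lesssim\frac{d^2}{m^2}\|X\|_F^2&&(X\in\Hh_d).
\end{align*}
\end{lem}

\begin{proof}
Put $D=Bqm\in[C_2d,(C_2+2)d]$, and let $H\in\K^{D\times d}$ be standard
Gaussian. With probability at least $0.9$ we have $\|H\|^2\le C_3D$, where $C_3$
does not depend on $C_2$. On this event the seminorm
\[
\Phi(X)=\sum_b\Big\|\sum_iH_{b,i}XH_{b,i}^*\Big\|_{nu}
\]
satisfies $\Phi(X)\le C_3D\|X\|_{nu}$ on $\Hh_d$, because $\Phi(uu^*)=\|Hu\|^2$.

Up to sign, every $X\in\Cc$ with $\|X\|=1$ has the form $xx^*-azz^*$ with $x,z$
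orthonormal over $\K$ and $a\in[0,1]$. Fix such an $X$. Let $\Pi_b$ project onto
the orthogonal complement of the $\K$-span of $H_{b,1}z,\dots,H_{b,q}z$. Then
$\Phi(X)\ge\sum_{b,i}\|\Pi_bH_{b,i}x\|^2$. The vectors $Hx$ and $Hz$ are
independent. Given $Hz$, the last sum therefore consists of $Bq(m-q)\ge D/2$
squared moduli of independent standard Gaussians. It is at least $D/4$ with
probability at least $1-2e^{-cD}$.

These matrices $X$ form a Lipschitz image of a bounded subset of $\R^{4d+1}$.
They thus have a $\frac1{8C_3}$-net in the nuclear norm with at most $e^{Cd}$
points. For large $C_2$, a union bound gives a realization with
$\|H\|^2\le C_3D$ and $\Phi(X)\ge\frac D8\|X\|$ on $\Cc$. For $X\in\Cc$ each
$\Psi_b(X)$ has rank at most $2q$, so
\[
\frac{D^2}{128}\|X\|_F^2\le\Phi(X)^2\le2qB\cdot m^2q\sum_b\|\Psi_b(X)\|_F^2 .
\]
This is the first inequality. For the second, the matrices $H_{b,i}XH_{b,i}^*$
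are the diagonal blocks of $HXH^*$. Hence
$\sum_b\|\Psi_b(X)\|_F^2\le m^{-2}\|HXH^*\|_F^2\le m^{-2}\|H\|^4\|X\|_F^2$.
\end{proof}

From now on $1\le r\le L$ and $\varphi(a)=\min\{a^2,|a|\sqrt r\}$. We consider
random variables $f$ with
\begin{equation}\label{tail}
\Pp(|f|\ge a)\le2e^{-c_0\varphi(a)}\qquad(a>0),
\end{equation}
where $c_0$ is an absolute constant. Integrating the tail gives
\begin{equation}\label{mgf}
\E e^{c_0\varphi(f)/2}\le3,\qquad\E f^2e^{c_0\varphi(f)/2}\le C.
\end{equation}
The next lemma is a variant of \cite[Theorem 3.2]{ALPT} for such tails.

\begin{lem}\label{lsparse}
Let $V_1,\dots,V_N$, with $N\le n$, be independent random vectors in a
Euclidean space. Suppose that $\ip{V_l}Y$ satisfies \eqref{tail} for every $l$
and every unit $Y$. For an integer $k\geq1$ put
$\Gamma_k=\sup_{\|Y\|=1}\|(\ip{V_l}Y)_l\|_{(k)}$. With probability at least
$0.95$,
\[
\Gamma_k\le\max_l\|V_l\|+CL\sqrt{k/r}.
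\]
\end{lem}

\begin{proof}
Write $Vz=\sum_lz_lV_l$. By duality, $\Gamma_k$ is the maximum of $\|Vz\|$ over
$k$-sparse unit vectors $z$. Since $|a|\sqrt r\le\varphi(a)+r$, \eqref{mgf} gives
$\E\exp(c_0\sqrt r|\ip{V_l}Y|/2)\le e^{Cr}$ for unit $Y$.

Let $I,J$ be disjoint index sets of size at most $j$, and let $w$ be supported
on $J$. Condition on $(V_l)_{l\in J}$ and use Markov's inequality. Since
$r\le L$, for large $C$ we have
\[
\Pp\Big(\sum_{l\in I}|\ip{V_l}{Vw}|>\frac{CjL}{\sqrt r}\|Vw\|\Big)\le n^{-10j}.
\]
There are at most $(n+1)^{2j}5^j\le n^{4j}$ choices of $I$, $J$ and $w$ in a
$\frac12$-net of the unit sphere of $\R^J$. So, with probability at least $0.95$,
\begin{equation}\label{dec}
\sum_{l\in I}|\ip{V_l}{Vw}|\le\frac{2CjL}{\sqrt r}\Gamma_k
\end{equation}
for all $j\le k$, all such $I,J$, and all $w$ supported on $J$ with $\|w\|\le1$.

Fix a $k$-sparse unit vector $z$ and order its support by decreasing $|z_l|$.
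For $0\le i\le\log_2k$, let $I_i$ consist of the positions $2^i$ to
$2^{i+1}-1$ in this order. Then $|z_l|\le2^{-i/2}$ on $I_i$. For a uniformly
random subset $S$ of the support,
\[
\|Vz\|^2=\sum_lz_l^2\|V_l\|^2
+4\E_S\sum_{l\in S,\,l'\notin S}z_lz_{l'}\ip{V_l}{V_{l'}}.
\]
Group the pairs by the larger of their two block indices. The group with index
$i$ is the disjoint union of $(S\cap I_i)\times(I_{\le i}\setminus S)$ and
$(S\cap I_{<i})\times(I_i\setminus S)$. Apply \eqref{dec} to each product, with
$I$ the factor contained in $I_i$, with $w$ the restriction of $z$ to the other
factor, and with $j=\min\{k,2^{i+1}\}$. The group contributes at most
$C2^{i/2}L\Gamma_k/\sqrt r$. Summing over $i$ gives
$\Gamma_k^2\le\max_l\|V_l\|^2+CL\sqrt{k/r}\,\Gamma_k$, and the claim follows.
\end{proof}

Let $W,Z,\chi,\sigma$ be as in Section \ref{scon}, and recall that
$\|Y\|_W^2=\E\ip WY^2$. Put $\kappa=2$ for $\K=\R$ and $\kappa=1$ for
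$\K=\mathbb C$. Diagonalizing $Y$ gives
\begin{equation}\label{wnorm}
\|Y\|_F^2\le\|Y\|_W^2=
\begin{cases}
\kappa\|Y\|_F^2+(\Tr Y)^2\le(m+2)\|Y\|_F^2,&\text{types (P), (S)},\\
2\kappa\|Y\|_F^2,&\text{type (T)}.
\end{cases}
\end{equation}
In the same basis, Bernstein's inequality shows that $\ip WY$, and hence
$\ip ZY$, satisfies \eqref{tail} when $\|Y\|_W=1$. These tails alone are too
heavy for confidence $1-e^{-t}$. The last lemma shows that conditioning on a
single event, which does not depend on the noise, removes the difficulty.

\begin{lem}\label{linner}
Let $r\le L\le m$, $N\le n$ and $pN\ge C_4\sigma^2m^2$, with $C_4$ a large
absolute constant. Let $Z_1,\dots,Z_N$ be independent copies of $Z$. There is
an event $\mathcal G$ of probability at least $\frac12$ with the following
properties.

\noindent{\rm(a)} On $\mathcal G$, $\sum_l\ip{Z_l}Y^2\asymp pN\|Y\|_W^2$ for all
$Y\in\Hh_m$.

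\noindent{\rm(b)} On $\mathcal G$, $\|\sum_lZ_l^2\|\lesssim pNm$.

\noindent{\rm(c)} For every fixed $\xi\in\R^N$, with conditional probability at
least $1-e^{-2m^2}$ given $\mathcal G$,
\[
\Big|\sum_l\xi_l\ip{Z_l}Y\Big|\lesssim\big(\sigma m+\chi p\sqrt N\big)\|\xi\|\|Y\|_W
\qquad\text{for all }Y\in\Hh_m .
\]
\end{lem}

\begin{proof}
We take $\mathcal G$ to be the intersection of the six events below, each of
probability at least $0.95$. The constant $C_4\ge1$ is chosen last. Let
$\mathcal S$ be the unit sphere of $(\Hh_m,\|\cdot\|_W)$, and let $\mathcal N$
be a $\frac12$-net of it with at most $5^{m^2}$ points. Put
$f(Y)=(\ip{Z_l}Y)_l$.

\emph{Step 1: norms.} Write $Z_l=\delta_lr^{-1/2}U_lD_lU_l^*$. Here $\delta_l$
is Bernoulli with mean $p$, $U_l$ is an independent standard Gaussian matrix
with $m$ rows and at most $2r$ columns, and $D_l$ is a diagonal sign matrix.
The first three events are
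\[
\max_l\|U_l\|^2\le Cm,\qquad\sum_l\delta_l\le20pN,\qquad
\Big\|\sum_l\delta_lU_lU_l^*\Big\|\le C\Big(m+r\sum_l\delta_l\Big).
\]
Their probabilities follow from the Gaussian norm bound, $\log N\le m$ and
Markov's inequality. On these events $\|Z_l\|_F\lesssim m$ and
$Z_l^2\preceq C\frac mr\delta_lU_lU_l^*$. This proves (b).

\emph{Step 2: large entries.} In the Euclidean space $(\Hh_m,\|\cdot\|_W)$, the
form $Y\mapsto\ip{Z_l}Y$ is represented by a vector of norm at most
$\|Z_l\|_F$. The fourth event is that of Lemma \ref{lsparse} for these vectors,
with $k=\lceil m^2r/L^2\rceil\le2m^2r/L^2$. It gives
$\|f(Y)\|_{(k)}\le C_5m$ on $\mathcal S$, for some $C_5\ge1$. Every entry
outside the $k$ largest is then at most $\tau:=C_5L/\sqrt r$ in modulus. Let
$\bar f_l=f_l$ if $|f_l|\le\tau$, and $\bar f_l=0$ otherwise. On $\mathcal G$,
\begin{equation}\label{large}
\|f(Y)-\bar f(Y)\|\le C_5m\qquad(Y\in\mathcal S).
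\end{equation}

\emph{Step 3: truncated entries.} Fix $Y\in\mathcal S$ and put
$\lambda=c_0/(2C_5\sigma^2)$. For $|a|\le\tau$ we have
$\lambda a^2\le c_0\varphi(a)/2$. By \eqref{mgf} and $e^x\le1+xe^x$,
\begin{equation}\label{subg}
\E e^{\lambda\bar f_l^2}\le\min\{3,\,1+Cp\lambda\}.
\end{equation}
Thus $\|\bar f(Y)\|^2\le(C+1)pN$ except with probability
$e^{-\lambda pN}\le e^{-cC_4m^2}$. The fifth event is that this holds on
$\mathcal N$. With \eqref{large} and $m^2\le pN$, it gives
$\|f(Y)\|\le C_6\sqrt{pN}$ on $\mathcal S$.

\emph{Step 4: the lower bound.} By \eqref{tail}, $\E\ip WY^4\le C$ on
$\mathcal S$. The Paley--Zygmund inequality gives
$\Pp(|f_l(Y)|\ge\frac12)\ge cp$. By Chernoff's inequality,
$\|f(Y)\|\ge c_2\sqrt{pN}$ except with probability $e^{-cpN}$. The sixth event
is that this holds on a $\frac{c_2}{2C_6}$-net of $\mathcal S$, which has at
most $e^{Cm^2}$ points. By Step 3, $\|f(Y)\|\ge\frac{c_2}2\sqrt{pN}$ on all of
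$\mathcal S$. This proves (a).

\emph{Step 5: a fixed vector $\xi$.} We first work without conditioning. For
$Y\in\mathcal N$, the variables $\bar f_l(Y)$ are independent, and their
sub-Gaussian norms are $O(\sigma)$ by \eqref{subg}. Moreover
$|\E\bar f_l|\le\chi p$, because $\E|f_l|\le p$ and types (S) and (T) are
symmetric. Hoeffding's inequality gives
\[
\Pp\Big(|\ip\xi{\bar f(Y)}|>\big(C\sigma m+\chi p\sqrt N\big)\|\xi\|\Big)\le e^{-5m^2}.
\]
Given $\mathcal G$, the probability that this occurs for some $Y\in\mathcal N$
is at most $2\cdot5^{m^2}e^{-5m^2}\le e^{-2m^2}$. On $\mathcal G$, \eqref{large}
also gives $|\ip\xi{f(Y)-\bar f(Y)}|\le C_5m\|\xi\|$. Adding the two bounds and
passing from $\mathcal N$ to $\mathcal S$ proves (c).
\end{proof}

\end{document}
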